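# Pursuit-Evasion with a Single Pursuer Is Complete for One-Sided Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided partially observable stochastic games (POSGs) model a defender who faces a perfectly informed attacker. Their most basic example is the pursuit of an invisible evader on a graph, a game with no chance moves, no observations and a single reward. We show that this example already contains the whole class, even with one pursuer on an undirected graph. For every fixed rational discount factor we prove that (1) deciding whether an arbitrary one-sided POSG has value at least a given threshold reduces in polynomial time to the same question for pursuit-evasion, (2) this question is undecidable, and on some graphs every optimal strategy of the pursuer is uncomputable, and (3) approximating the value to a precision given in binary is PSPACE-complete. The lower bounds also hold for the undiscounted probability of capture.

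## Introduction

A defender often has to act without seeing an attacker who is watching him. Horák, Bošanský, and Pěchouček (2017) proposed one-sided POSGs as a common model for such security problems and approximated their values by heuristic search value iteration (HSVI). Their method grew out of an algorithm for *pursuit-evasion games* (PEGs), in which pursuers search a graph for an invisible evader (Horák and Bošanský 2016).

PEGs look much simpler than the general model. A one-sided POSG may have arbitrary transition probabilities, signals and rewards, and it inherits the difficulty of partially observable Markov decision processes (POMDPs). A PEG is just a graph. Every move can be undone, both players may wait, and the pursuer learns nothing before the game ends. One could therefore hope to solve PEGs exactly, or at least much faster than general games. Yet in the experiments of Horák, Bošanský, and Pěchouček, the general and the specialized algorithm scale alike. This raises the question of whether the structure of pursuit helps at all.

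Our main result is that, for exact and high-precision solutions, it does not help in the worst case. Given any one-sided POSG and a threshold, we build in polynomial time an undirected graph on which *one* pursuer can guarantee a certain payoff if and only if the POSG meets the threshold. We also prove that no algorithm decides whether one pursuer can catch an invisible evader with a given probability.

The proof has three parts. First, we express POSGs and computations as linear programs on an infinite tree. Second, we construct graphs on which a counting argument bounds the payoff of the pursuer. Third, we show that he meets this bound only if the probabilities of his moves solve the linear program, and that every solution lets him meet it.

## Related Work

The value function of one-sided PEGs and its approximation were studied by Horák and Bošanský (2016; 2017). Horák et al. (2023) give a full treatment of the general model. Randomized pursuit of an unseen evader has also been studied through bounds on capture times (Adler et al. 2003; Isler, Kannan, and Khanna 2006; Kehagias, Mitsche, and Prałat 2013). We know of no earlier undecidability or PSPACE-hardness result for this game with a fixed number of pursuers.

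The closest hardness results let the number of pursuers grow. Cops and robbers with a visible robber is EXPTIME-complete (Goldstein and Reingold 1995; Kinnersley 2015), but polynomial for a fixed number of cops (Berarducci and Intrigila 1993). Guaranteed capture of an invisible rabbit by a team of hunters is PSPACE-complete (Ben-Ameur and Maddaloni 2026), while the case of one hunter has a simple characterization (Britnell and Wildon 2013). For a single searcher, planning against a stationary target with a known distribution is NP-hard (Trummel and Weisinger 1986). If the evader in our game is made visible, the result is a concurrent stochastic game, whose threshold problem lies in PSPACE (Etessami and Yannakakis 2008).

Lower bounds for POMDPs (Papadimitriou and Tsitsiklis 1987; Madani, Hanks, and Condon 2003) store the instance in transition probabilities, which PEGs do not have.

We use several known ideas. Tree programs combine the sequence form (von Stengel 1996) with promised continuation values (Abreu, Pearce, and Stacchetti 1990). Comparing words through the squared difference of their numerical values is standard for probabilistic automata (Blondel and Canterini 2003). Splitting linear constraints into additions follows Itai (1978), and attaching escape routes to a graph is familiar from Goldstein and Reingold (1995). Our contribution is the simulation of linear constraints by a single pursuer.

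## One-Sided POSGs and Pursuit-Evasion Games

A *one-sided POSG* $G=\langle \mathcal S,\mathcal A_1,\mathcal A_2,\mathcal O,\mathcal T,\mathcal R\rangle$ comes with an initial belief $b^0$ and a discount factor $\lambda<1$. All numbers are rational and written in binary. In state $s$, simultaneous actions $a,a'$ give player 1 the reward $\mathcal R(s,a,a')$. They produce observation $o$ and next state $s'$ with probability $\mathcal T_{s,a,a'}(o,s')$. Player 1 sees only his actions and observations, while player 2 sees the whole past and minimizes his payoff.

We rescale rewards to $[0,1-\lambda]$. Fix a strategy $\sigma_1$ and a history $w\in(\mathcal A_1\times\mathcal O)^*$. The payoff $u_w(s)\in[0,1]$ that $\sigma_1$ guarantees from state $s$ after $w$ satisfies

$$u_w(s)=\min_{a'}\sum_a\sigma_1(a|w)\Big[\mathcal R(s,a,a')+\lambda\sum_{o,s'}\mathcal T_{s,a,a'}(o,s')\,u_{w(a,o)}(s')\Big].\tag{1}$$

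The value is $v^*=\max_{\sigma_1}\langle b^0,u_\varnothing\rangle$. The maximum exists because strategies form a compact set and discounting makes $u_\varnothing$ continuous on it.

A *PEG* is a finite simple undirected graph with distinct start vertices $p^\circ$ for the pursuer (he) and $e^\circ$ for the evader (she). In every round, each player moves to a neighbor or waits, and the two moves are simultaneous. The pursuer receives $\gamma^{t-1}$ if they first occupy the same vertex after round $t$, and $0$ if they never do. He knows the start vertices and his own moves. She knows all past moves.

Throughout, $\gamma\in(0,1]$ is a fixed rational number. For $\gamma<1$ a PEG is a one-sided POSG of polynomial size. For $\gamma=1$ the expected payoff is the probability of capture.

A strategy $\sigma$ of the pursuer assigns a distribution $\sigma_h$ of the next vertex to every sequence $h$ of his past moves. Let $\alpha_h(e)$ be the payoff that the continuation of $\sigma$ after $h$ guarantees against an uncaptured evader at $e$. Writing $N[e]$ for the closed neighborhood, we have

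$$\alpha_h(e)=\min_{x\in N[e]}\beta_h(x),\qquad \beta_h(x)=\sigma_h(x)+\gamma\sum_{p\ne x}\sigma_h(p)\,\alpha_{hp}(x).\tag{2}$$

We call $\beta_h(x)$ the *coverage* of $x$. The value of the PEG is $\mathrm{val}=\sup_\sigma\alpha_\varnothing(e^\circ)$.

## Tree Programs

This section introduces the problem that the pursuer will be made to solve.

**Definition 1** (Tree program)**.** *A tree program $\Pi$ has a finite nonempty alphabet $J$, a finite set of coordinates that includes $0$, and two finite lists of homogeneous linear inequalities with rational coefficients. The root constraints refer to a vector $\xi$. The step constraints refer to $\xi$ and to vectors $\xi^j$, $j\in J$. They always include $\xi(i)\le\xi(0)$ and $\xi^j(0)\le\xi(0)$ for all $i,j$.*

*A solution is a family of nonnegative vectors $(\xi_w)_{w\in J^*}$ such that $\xi_\varnothing(0)=1$, the vector $\xi_\varnothing$ satisfies the root constraints, and $(\xi_w,(\xi_{wj})_j)$ satisfies the step constraints for every $w$. In a $(t,\eta)$-solution, these three conditions are required only up to additive error $\eta$ and only for $|w|\le t$.*

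We write an equation as two inequalities. All entries of a solution lie in $[0,1]$. The entries of a $(t,\eta)$-solution at depth $i\le t$ are at most $1+(i+2)\eta$. Hence, by a diagonal argument, a program that has $(t,\eta)$-solutions for all $t$ and all $\eta>0$ has a solution.

### Encoding Games

**Lemma 1.** *From a one-sided POSG $G$ and a rational $c\in[0,1]$ one can compute in polynomial time a tree program with the following properties. If $v^*\ge c$, it has a solution. If it has a $(t,\eta)$-solution, then $c\le v^*+\lambda^t+5(6|\mathcal A_1|)^t\eta$.*

*Proof.* Take $J=\mathcal A_1\times\mathcal O$ and coordinates $\{0\}\cup\mathcal S$. Fix an observation $o_0$ and abbreviate $\pi(a)=\xi^{(a,o_0)}(0)$. The root constraint is $\sum_s b^0(s)\xi(s)\ge c\,\xi(0)$. The additional step constraints are $\xi^{(a,o)}(0)=\pi(a)$ for all $a,o$, the equation $\sum_a\pi(a)=\xi(0)$, and for all $s,a'$

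$$\xi(s)\le\sum_a\Big[\pi(a)\mathcal R(s,a,a')+\lambda\sum_{o,s'}\mathcal T_{s,a,a'}(o,s')\,\xi^{(a,o)}(s')\Big].\tag{3}$$

If $v^*\ge c$, take an optimal $\sigma_1$. Let $\xi_w(0)$ be the product of the probabilities it gives to the actions in $w$, and put $\xi_w(s)=\xi_w(0)u_w(s)$. This is a solution by (1).

Given a $(t,\eta)$-solution, let $\sigma_1(\cdot|w)$ be proportional to $\pi$ at $w$, and arbitrary if $\pi=0$. We claim that for $|w|=t-i$,

$$\xi_w(s)\le\xi_w(0)\big(u_w(s)+\lambda^i\big)+\eta_i,\qquad \eta_i=(6|\mathcal A_1|)^i\eta .$$

For $i=0$ this follows from the constraint $\xi(s)\le\xi(0)$. For $i>0$, apply (3) with the minimizing $a'$ from (1) and insert the induction hypothesis. The total error is at most $\eta+|\mathcal A_1|(\eta_{i-1}+2\eta)+2\eta\le\eta_i$. At the root we obtain $c-2\eta\le v^*+\lambda^t+2\eta+\eta_t$. □

### Encoding Computations

A *queue machine* has finitely many states and a queue that initially holds the letter $0$. A transition requires a given state and a given first letter. It removes that letter, appends a word of length one or two, and enters a new state. The machine may be nondeterministic. It simulates a Turing machine in the standard way, by cycling the tape through the queue and blocking when the Turing machine halts.

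**Lemma 2.** *From a queue machine one can compute a tree program that has a solution if and only if the machine has an infinite run. A computable solution yields a computable infinite run.*

*Proof.* Let the letters be $0,\dots,q-2$ with $q\ge3$, and let $J$ be the set of transitions. For an infinite sequence of transitions, let $X,Z\in[0,1]$ have as their base-$q$ digits the letters read and the letters written, respectively. These expansions are unique because the digit $q-1$ is unused.

Suppose the sequence begins in the initial state and consecutive transitions agree on the state. Every transition writes at least one letter, so reading never overtakes writing. The sequence is therefore a run exactly when $X=Z/q$.

Put $\mu=(X,Z,X^2,XZ,Z^2)$. Prepending a transition $j$ transforms each of $X,Z$ by a map $x\mapsto a+bx$ with $a,b\ge0$, $a+b\le1$ and $b\le1/3$. So it transforms $\mu$ by an affine map $\mu\mapsto c_j+L_j\mu$, where $L_j$ is nonnegative and has row sums at most $2/3$.

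The program has the coordinate $0$, one coordinate per state, and five coordinates that form a vector $m$. The step constraints require that:

- $\sum_j\xi^j(0)=\xi(0)$;
- $\xi^j(0)$ is at most the coordinate of $\xi$ for the state that $j$ leaves;
- the coordinate of $\xi^j$ for the state that $j$ enters equals $\xi^j(0)$, and its other state coordinates vanish;
- $m=\sum_j\big(\xi^j(0)c_j+L_jm^j\big)$.

At the root, the coordinate of the initial state equals $\xi(0)$, the other state coordinates vanish, and $m_3-2m_4/q+m_5/q^2\le0$.

An infinite run gives a solution. On each of its prefixes take $\xi(0)=1$, the indicator of the current state, and the vector $\mu$ of the remaining run. Elsewhere take the zero vector.

Conversely, in a solution the numbers $\xi_w(0)$ are the prefix probabilities of a random sequence of transitions that respects the states. Unroll the equation for $m$ to depth $t$. Since $0\le m_w\le\xi_w(0)$ coordinatewise, we get $\|m_\varnothing-\mathbb E\mu\|_\infty\le(2/3)^t$. Thus $m_\varnothing=\mathbb E\mu$, and the root constraint says $\mathbb E(X-Z/q)^2\le0$. The random sequence is almost surely a run.

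In particular, every $w$ with $\xi_w(0)>0$ is a prefix of a run and has a child with the same property. If the solution is computable, such a child can be found by approximating all children in parallel. Repeating this computes an infinite run. □

### Reduction to Additions

**Lemma 3.** *A system of homogeneous rational linear inequalities of size $\ell$ can be converted in polynomial time to a list of equations $g=g'+g''$ in the original and some auxiliary variables, with two properties. Every solution of the system in $[0,1]$ extends to a solution of the list in $[0,1]$. A nonnegative assignment that satisfies the list up to error $\eta$ satisfies the system up to error $2^{\mathrm{poly}(\ell)}\eta$.*

*Proof.* Clear denominators and divide by a power of two. Each inequality then reads $L\ge R$, where both sides have nonnegative dyadic coefficients with sum below $1$. Equations $g=g'+g'$ define the successive halves of each variable, and $g=g+g$ defines zero. Build $L$ and $R$ as partial sums of these halves, and add the equation $L=R+g$ with a new variable $g$. For a solution in $[0,1]$, all these quantities lie in $[0,1]$. The errors add up over polynomially many equations, and undoing the scaling costs a factor $2^{\mathrm{poly}(\ell)}$. □

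## The Pursuit Graph

We now turn a tree program $\Pi$ into a graph. The pursuer will move among *hubs* and the evader among *cells*. As soon as he leaves the hubs without catching her, she escapes through a *door*. Cells are grouped into *registers*. Optimal play will have to give the same guarantee against all active cells of a register, and this guarantee is the number that the register stores. A cell that he cannot reach in one move must be covered in later rounds, which ties present registers to future ones.

Put $C=2|J|+2$ and $\rho=\gamma/(32C)$. A large integer $n$ is chosen below.

### Hubs, Registers and Links

The set $H$ of hubs has $n/2$ elements and is divided into classes. Three classes are the single hubs $p^\circ$, $r$ and $z$. There are $C$ classes of $\nu=n/(4C)$ hubs each, named $A$, $B$ and $M_{i,j}$ for $i\in\{0,1\}$, $j\in J$. The remaining hubs form an idle class. Let $M_0=\{r\}\cup\bigcup_jM_{0,j}$ and $M_1=\bigcup_jM_{1,j}$.

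Take vectors of variables $\mathbf x$ and $\mathbf x^j$, $j\in J$, indexed by the coordinates of $\Pi$, and two more variables $g_0,g_1$. Lemma 3 gives two lists of additions with disjoint auxiliary variables:

- $\mathcal E$ expresses the step constraints for $(\mathbf x,(\mathbf x^j/\rho)_j)$;
- $\mathcal E_0$ expresses the root constraints for $\mathbf x$, together with $\mathbf x(0)=g_1$.

The registers are all these variables and one further register for each addition.

A *link* $(I,g)\to(I',g')$ consists of two registers and two disjoint unions of hub classes. We use the following links.

1. **Additions.** Let $g=g'+g''$ be an addition and $\bar g$ its further register. Put $I=M_0\cup M_1$ if it belongs to $\mathcal E$, and $I=\{r\}$ if it belongs to $\mathcal E_0$. Its links are $(I,g')\to(A,\bar g)$, $(I,g'')\to(B,\bar g)$ and $(I,g)\to(A\cup B,\bar g)$.
2. **Transfers.** For every $i$, $j$ and coordinate $d$ there is a link $(M_i,\mathbf x^j(d))\to(M_{1-i,j},\mathbf x(d))$.
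3. **Seed.** There is one link $(H\setminus\{z\},g_1)\to(\{z\},g_0)$.

### Vertices and Edges

Every cell belongs to a register and is *active* at a set of hubs. A link $(I,g)\to(I',g')$ contributes a *source cell* of register $g$, active at $I$, and a *target cell* of register $g'$, active at $I'$.

Let $k$ be twice the number of links. To every register other than $g_0$ we add *padding cells*, each active at one class, until exactly $k$ of its cells are active at every hub. Let $K$ be the total number of cells in these registers. It does not depend on $n$. We take for $n$ the least multiple of $8C$ such that $n\ge K/\rho$ and $n\gamma/8$ is an integer.

The register $g_0$ receives $n-1$ padding cells active at all hubs and one active at $H\setminus\{z\}$. Counting the target cell of the seed link, it has exactly $n$ active cells at every hub.

Source cells and padding cells are called *front cells*. Let $F\le n+K$ be their number. The graph is completed as follows.

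- The hubs and front cells together form a clique.
- A target cell is adjacent to its source cell and to the hubs at which it is active. The target cell of the seed link is also adjacent to $p^\circ$.
- Every source or target cell has one *private door*, and every padding cell has two. A private door is adjacent to its cell and to the hubs at which that cell is active.
- Every register has *shared doors*, adjacent to all its cells and to all hubs. A register other than $g_0$ has $2k$ of them. The register $g_0$ has $D=2n-F-\frac n2(1-\frac\gamma4)$ of them. This is an integer with $4\le D\le n$.
- Every hub and every door has its own *refuge*, a new 4-cycle joined to it by one edge.

The pursuer starts at $p^\circ$. The start $e^\circ$ of the evader is the source cell of the seed link. The graph is connected and has polynomial size.

Give each hub the weight $\omega=1-\gamma/4$ and every other vertex the weight $\omega=1$. The threshold is

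$$\tau=1/\omega(N[e^\circ]).$$

**Lemma 4.** *Suppose the pursuer has just moved from a hub to $p$, and the evader from a cell to $x\ne p$. Unless $p$ is a hub and $x$ is a cell active at $p$, she can avoid capture forever.*

*Proof.* Call a move safe if it ends at distance at least two from the pursuer's current vertex. An uncaptured evader in a refuge always has a safe move within it. If he is on the cycle, she goes to the vertex opposite him. Otherwise she avoids the vertex by which the cycle is attached.

If $x$ is a hub or a door and $p$ lies outside its refuge, entering that refuge is safe. The vertex $p$ can lie in the refuge of $x$ only if $x$ is the hub he has just left. In that case she first moves safely to another hub.

Finally, let $x$ be a cell. By assumption $p$ is not adjacent to a private door of $x$. Moving to such a door is safe unless $p$ is that door, and then moving to a shared door of $x$ is safe. In either case she enters the refuge of the door in the next round. □

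## Value of the Pursuit Game

A *hub history* is a sequence $h\in H^*$ of moves of the pursuer. The empty sequence ends at $p^\circ$. From now on, $\alpha_h(x)$ is taken to be zero unless $x$ is a cell active at the last hub of $h$. By Lemma 4, recursion (2) remains valid for active cells if we put, for every vertex $x$,

$$\beta_h(x)=\sigma_h(x)+\gamma\sum_{p\in H}\sigma_h(p)\,\alpha_{hp}(x).\tag{4}$$

Define the *deficit* $\Delta_h=\frac14-\sum_e\alpha_h(e)$. Summing (4) over $x$ and using $\beta_h(p)=\sigma_h(p)$ for hubs gives

$$\sum_x\omega(x)\beta_h(x)+\gamma\sum_{p\in H}\sigma_h(p)\Delta_{hp}=1.\tag{5}$$

### A Counting Bound

For each hub we define a flow $f(e,x)$ in which every active cell $e$ sends four units to $N[e]$. Let $U$ consist of the hubs, the front cells and the shared doors of $g_0$. The choice of $D$ gives $\omega(U)=2n$.

- Every active cell sends one unit to each of its private doors. An active source cell also sends one unit to its target cell, and an active target cell sends one unit to itself. This accounts for two units per cell.
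- An active cell outside $g_0$ sends $1/k$ to each shared door of its register.
- At a hub other than $z$, each of the $n$ active cells of $g_0$ sends $\omega(x)/n$ to each $x\in U$. At $z$, the target cell of the seed link sends $2/D$ to each shared door of $g_0$. The other $n-1$ active cells of $g_0$ fill the remaining weight of each $x\in U$ in equal parts.

The two cells of a link are never active together. Hence a vertex $x$ receives either nothing or exactly $\omega(x)$, all of it from one register. In the latter case we say that this register *loads* $x$. Every positive $f(e,x)$ is at least $1/(2n)$.

**Lemma 5.** *For every strategy and every hub history, $\Delta_h\ge0$ and*

$$\sum_{e,x}f(e,x)\big(\beta_h(x)-\alpha_h(e)\big)+\gamma\sum_{p\in H}\sigma_h(p)\Delta_{hp}\le4\Delta_h.\tag{6}$$

*All terms on the left are nonnegative. Moreover, $\mathrm{val}\le\tau$.*

*Proof.* We have $\sum f(e,x)\alpha_h(e)=1-4\Delta_h$ and $\sum f(e,x)\beta_h(x)\le\sum\omega(x)\beta_h(x)$. So (5) implies (6). The terms of the first sum are nonnegative by (2).

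Deficits are bounded. If their infimum $\Delta_*$ were negative, (6) would give $4\Delta_*\ge\gamma\Delta_*$, which is impossible. Finally, (5) for the empty history gives $\omega(N[e^\circ])\,\alpha_\varnothing(e^\circ)\le1$. □

### From Strategies to Solutions

Fix one shared door of each register $g$. The *content* $y_h(g)$ is the probability with which $\sigma_h$ moves to that door.

**Lemma 6.** *If $(I,g)\to(I',g')$ is a link and $h$ ends in $I\setminus\{p^\circ\}$, then*

$$\Big|y_h(g)-\gamma\sum_{p\in I'}\sigma_h(p)\,y_{hp}(g')\Big|\le44n\Delta_h.\tag{7}$$

*For every hub history $h$ and every $x\in U$, we have $\beta_h(x)\ge\frac1{8n}-9n\Delta_h$.*

*Proof.* By (6), $0\le\beta_h(x)-\alpha_h(e)\le8n\Delta_h$ whenever $f(e,x)>0$. The coverage of a door is the probability of moving there. So $\alpha_h(e)$ is within $8n\Delta_h$ of the content of its register, for every active $e$.

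Let $e,e'$ be the source and target cells of the link. The pursuer is not adjacent to $e'$, so $\beta_h(e')=\gamma\sum_{p\in I'}\sigma_h(p)\alpha_{hp}(e')$. Since $f(e,e')=1$, this differs from $\alpha_h(e)$ by at most $4\Delta_h$. Replacing $\alpha_h(e)$ by $y_h(g)$ costs at most $8n\Delta_h$. Replacing each $\alpha_{hp}(e')$ by $y_{hp}(g')$ costs at most $8n\gamma\sum_p\sigma_h(p)\Delta_{hp}\le32n\Delta_h$. This proves (7).

At most $2n$ cells are active, so one of them has $\alpha_h\ge\frac1{8n}-\Delta_h$. Its closed neighborhood contains a front cell, whose coverage is at least as large. An active padding cell of $g_0$ sends flow to all of $U$. Therefore the coverages of any two vertices of $U$ differ by at most $8n\Delta_h$. □

**Lemma 7.** *There is $\Lambda=2^{\mathrm{poly}(|\Pi|)}$ with the following property. If $\sigma$ guarantees $\tau-\delta$ and $0\le\delta\le1/\Lambda$, then some family computable from $\sigma$ is a $(t,\Lambda^{t+1}\delta)$-solution of $\Pi$ for every $t$.*

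*Proof.* For a hub history $h$, let $m_h$ be its probability multiplied by $\gamma^{|h|}$. Put $E_t=\sum_{|h|=t}m_h\Delta_h$. Equation (5) for the empty history gives $E_1\le\delta/\tau$, and (6) gives $E_{t+1}\le4E_t$.

For $w\in J^t$ define

$$Y_w=\sum m_hy_h,$$

where the sum is over all $h=rp_1\cdots p_t$ with $p_i\in M_{i\bmod 2,\;w_i}$. Multiply (7) by $m_h$ and sum over these histories.

- The three links of an addition show that $Y_w$ satisfies it up to error $132nE_{t+1}$. This applies to all of $\mathcal E$, and to $\mathcal E_0$ when $w=\varnothing$.
- The transfer links show that $Y_w(\mathbf x^j)$ and $Y_{wj}(\mathbf x)$ differ by at most $44nE_{t+1}$ in each coordinate.

The seed link prevents these vectors from vanishing. We have $1/\tau\le\mathrm{poly}(n)$, so a suitable $\Lambda$ makes $\delta$ small enough for the following estimates. Since $r\in N[e^\circ]$, we have $m_r\ge\gamma\tau/2$, and hence $\Delta_r\le2\delta/(\gamma\tau^2)$. Lemma 6 gives $\sigma_r(z)\ge1/(16n)$. By (6), $\Delta_{rz}\le64n\Delta_r/\gamma$, so Lemma 6 also gives $y_{rz}(g_0)\ge1/(16n)$. Now (7) for the seed link yields

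$$Y_\varnothing(g_1)=m_ry_r(g_1)\ge\frac{\gamma\tau}2\cdot\frac{\gamma}{512n^2}.$$

Set

$$\xi_w=\frac{Y_w(\mathbf x)}{\rho^{|w|}\,Y_\varnothing(g_1)}.$$

The constraints are homogeneous. By Lemma 3, the conditions of Definition 1 at depth at most $t$ hold up to error $2^{\mathrm{poly}(|\Pi|)}(4/\rho)^t\delta$. This is at most $\Lambda^{t+1}\delta$ for a suitable $\Lambda$. Each entry of $\xi_w$ is a quotient of finite sums of products of probabilities of $\sigma$, so it is computable from $\sigma$. □

### From Solutions to Strategies

For the converse we first prescribe the contents of the registers and then derive the moves from them.

**Lemma 8.** *If $\Pi$ has a solution, there are vectors $y_h$, indexed by the nonempty hub histories, with the following properties.*

1. *$0\le y_h(g)\le y_h(g_0)$ for all $g$, and $n\,y_h(g_0)+k\sum_{g\ne g_0}y_h(g)=\frac14$.*
2. *For every link $(I,g)\to(I',g')$, the number $\gamma\,y_h(g_0)\sum_{p\in I'}y_{hp}(g')$ equals $y_h(g)$ if $h$ ends in $I$. It is at most $y_h(g')$ if $h$ ends in $I'$, and it is zero otherwise.*
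3. *For every link other than the seed link, $y_p(g')=0$ for all one-move histories $p\in I'$.*

*Proof.* Fix a solution $(\xi_w)$. By Lemma 3, for each $w$ the assignment $\mathbf x=\xi_w$, $\mathbf x^j=\rho\xi_{wj}$ extends to a solution of $\mathcal E$ in $[0,1]$. For $w=\varnothing$ it also extends to a solution of $\mathcal E_0$ with $g_1=1$.

Some histories will receive a label $(w,\theta)$. At such a history, the registers of the extended assignment for $w$ hold $\theta$ times their values. We proceed by induction on the length of $h$, writing $h^-$ for $h$ without its last move. The empty history has no label.

- Put $y_h(g_1)=\gamma y_h(g_0)/(4n)$, unless $h$ ends at $z$.
- If $h$ ends at $r$, label it $(\varnothing,y_h(g_1))$.
- If $h^-$ has label $(w,\theta)$ and ends in $M_i$, and $h$ ends in $M_{1-i,j}$, label $h$ with $\big(wj,\ \theta\rho/(\gamma\nu y_{h^-}(g_0))\big)$.
- Suppose $h^-$ is labelled and $h$ ends in $A$. For each addition $g=g'+g''$ whose set $I$ contains the last hub of $h^-$, put $y_h(\bar g)=y_{h^-}(g')/(\gamma\nu y_{h^-}(g_0))$. If $h$ ends in $B$, use $g''$ in place of $g'$.
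- All other registers except $g_0$ are zero.

The equation in property 1 is now linear in $y_h(g_0)$ and determines it. At $z$ it gives $y_h(g_0)=1/(4n)$.

We claim that

$$\frac1{8n}\le y_h(g_0)\le\frac1{4n},\qquad\theta\le\frac1{16n^2},\qquad y_h(g)\le\frac1{16n^2\rho}\quad(g\ne g_0).$$

If these bounds hold at $h^-$, then $\gamma\nu y_{h^-}(g_0)\ge\rho$. The label and the contents inherited from $h^-$ therefore obey the bounds. Contents that obey the last bound contribute at most $K/(16n^2\rho)\le1/(16n)$ to the equation in property 1. That equation thus has a solution $0<y_h(g_0)\le1/(4n)$. It follows that $y_h(g_1)\le1/(16n^2)$, so the label and contents defined from it obey the bounds as well. Using the equation once more gives $y_h(g_0)\ge1/(8n)$. This proves the claim. Since $n\rho\ge1$, it also proves property 1.

Consider property 2 for an addition or transfer link. If $h$ is labelled and ends in $I$, the equality holds by construction. For the third link of an addition we use $y_h(g)=y_h(g')+y_h(g'')$. In all other cases $y_{hp}(g')=0$ for $p\in I'$, and at an unlabelled history ending in $I$ the source register is zero too. The same observation for the empty history proves property 3.

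For the seed link, the number in property 2 is $\gamma y_h(g_0)/(4n)$. It equals $y_h(g_1)$ away from $z$ and is at most $y_h(g_0)$ at $z$. □

**Lemma 9.** *If $\Pi$ has a solution, the pursuer can guarantee $\tau$.*

*Proof.* Take the vectors from Lemma 8. For a nonempty hub history, put $\hat\alpha_h(e)=y_h(g)$ if $e$ is an active cell of register $g$, and $\hat\beta_h(x)=y_h(g)$ if $g$ loads $x$. Let both be zero elsewhere. Property 1 and the flow give

$$\sum_e\hat\alpha_h(e)=\tfrac14,\qquad\sum_x\omega(x)\hat\beta_h(x)=1.$$

For the empty history let $\hat\beta_\varnothing$ equal $\tau$ on $N[e^\circ]$ and zero elsewhere. The second identity holds for it as well. In all cases $\hat\beta_h$ takes a common value $v_h$ on the hubs and front cells. Define

$$\sigma_h(x)=\hat\beta_h(x)-\gamma v_h\sum_{p\in H}\hat\alpha_{hp}(x).\tag{8}$$

These numbers sum to $\sum_x\hat\beta_h(x)-\gamma v_h|H|/4=1$. We check that they are nonnegative and use only legal moves.

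- Hubs receive probability $v_h$.
- Front cells receive at least $7v_h/8$, because $\sum_p\hat\alpha_{hp}(x)\le|H|/(4n)=1/8$. They are adjacent to every hub.
- A door with $\hat\beta_h>0$ is adjacent to the current hub. Refuges receive zero.
- For nonempty $h$, property 2 shows that a target cell receives a nonnegative probability if it is active, and zero otherwise. Active cells are adjacent to the current hub.
- For empty $h$, property 3 shows that all target cells except that of the seed link receive zero. That cell receives at least $7\tau/8$ and is adjacent to $p^\circ$.

After leaving the hubs the pursuer plays arbitrarily.

For nonempty $h$ and active $e$, we have $\hat\alpha_h(e)\le\hat\beta_h(x)$ for every $x\in N[e]$. Indeed, hubs and front cells have $\hat\beta_h=y_h(g_0)$, which is the largest content. Every other vertex of $N[e]$ is loaded by the register of $e$.

Let $\Theta\ge0$ be the supremum of $\hat\alpha_h(x)-\alpha_h(x)$ over all nonempty hub histories and all vertices. Comparing (8) with (4) gives $\hat\beta_h(x)-\beta_h(x)\le\gamma v_h|H|\Theta\le\Theta/8$ for nonempty $h$. By (2), $\Theta\le\Theta/8$, so $\Theta=0$. Consequently $\beta_\varnothing\ge\hat\beta_\varnothing$, and $\alpha_\varnothing(e^\circ)\ge\tau$. □

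**Theorem 1.** *Fix a rational $\gamma\in(0,1]$. From a tree program $\Pi$ one can compute in polynomial time a PEG on a connected undirected graph and a rational $\tau$ such that $\mathrm{val}\le\tau$. Equality holds if and only if $\Pi$ has a solution, and in that case the value is attained.*

*Proof.* Lemma 5 gives the upper bound, and Lemma 9 attains it when a solution exists. If $\mathrm{val}=\tau$, Lemma 7 supplies $(t,\eta)$-solutions for all $t$ and all $\eta>0$. Hence a solution exists. □

## Completeness and Its Consequences

Combining the simulation with the two encodings gives our main results.

**Theorem 2** (Completeness)**.** *Fix a rational $\gamma\in(0,1]$. A polynomial-time algorithm maps every one-sided POSG $G$ and rational $c\in[0,1]$ to a PEG with one pursuer on a connected undirected graph, together with a rational $\tau$, such that*

$$v^*\ge c\iff\mathrm{val}\ge\tau .$$

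*Moreover, if $v^*\le c-\epsilon$ with $0<\epsilon\le1/2$, then $\mathrm{val}\le\tau-\epsilon^{\mathrm{poly}(\ell)/(1-\lambda)}$, where $\ell$ is the size of $(G,c)$.*

*Proof.* By Lemma 1 with $\eta=0$ and $t\to\infty$, the program for $(G,c)$ has a solution exactly when $v^*\ge c$. Apply Theorem 1.

For the gap, take $t=\lceil\ln(3/\epsilon)/(1-\lambda)\rceil$, so that $\lambda^t\le\epsilon/3$. Suppose a strategy guarantees $\tau-\delta$. By Lemmas 1 and 7, either $\delta>1/\Lambda$ or $2\epsilon/3\le5(6|\mathcal A_1|)^t\Lambda^{t+1}\delta$. Both cases give the stated bound. □

For $\gamma<1$, PEGs are themselves one-sided POSGs, so the two threshold problems are polynomial-time equivalent.

**Theorem 3** (Undecidability)**.** *For every fixed rational $\gamma\in(0,1]$, it is undecidable whether a given PEG with one pursuer has value at least a given rational number. There is also a PEG in which the pursuer has optimal strategies, but none whose probabilities are computable from the history.*

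*Proof.* A queue machine that simulates a deterministic Turing machine has an infinite run exactly when that machine does not halt. Lemma 2 and Theorem 1 give the first claim.

For the second claim, fix two disjoint recursively enumerable sets that no computable set separates. Consider a machine that guesses the bits of a separating set while enumerating both sets, and blocks when a guess is refuted. It has infinite runs, but no computable one. The corresponding PEG has value $\tau$, and this value is attained. By Lemma 7 with $\delta=0$, a computable optimal strategy would give a computable solution. By Lemma 2 this would give a computable infinite run. □

**Theorem 4** (Approximation)**.** *Fix a rational $\gamma\in(0,1)$. Given a PEG with one pursuer and rationals $\tau$ and $\epsilon>0$ in binary, distinguishing $\mathrm{val}\ge\tau$ from $\mathrm{val}\le\tau-\epsilon$ is PSPACE-complete. The problem is PSPACE-hard for $\gamma=1$ as well.*

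*Proof.* Papadimitriou and Tsitsiklis (1987) prove that it is PSPACE-hard to decide whether a POMDP with nonnegative costs and polynomial horizon has a policy of expected cost zero. Store the time in the state and discount by $\lambda=1/2$. Turn costs into rewards in $[0,1/2]$ by an affine map that sends cost zero to $1/2$, and pay $1/2$ after the horizon. Deterministic policies suffice in a POMDP, so the resulting value is either $1$ or at most $1-2^{-\mathrm{poly}}$. Theorem 2 with $c=1$ gives hardness.

For membership, truncate the game after $T=O(\log(1/\epsilon))$ rounds, which changes the value by at most $\epsilon/8$. Let $W_t(p,b)$ be the value of $t$ rounds with the pursuer at $p$ and an unnormalized belief $b$ about the evader. The value backup of Horák, Bošanský, and Pěchouček (2017) reads $W_0=0$ and

$$W_t(p,b)=\min_{\pi}\max_{p'\in N[p]}\Big[(b\pi)(p')+\gamma W_{t-1}\big(p',(b\pi)_{-p'}\big)\Big].$$

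Here $\pi$ ranges over the stochastic matrices of legal moves, and the subscript $-p'$ sets that coordinate to zero.

For a graph with vertex set $V$, restrict the entries of $\pi$ to multiples of $2^{-L}$. The bracket is 1-Lipschitz in $b\pi$ for the $\ell_1$ norm, since it is a maximum of linear functions with coefficients in $[0,1]$. The restriction therefore costs at most $T|V|2^{-L}$, which is at most $\epsilon/8$ for a polynomial $L$. A depth-first evaluation that enumerates the restricted matrices has polynomial depth and stores numbers of polynomial length. □

**Alternating moves.** Theorems 1–3 and the hardness in Theorem 4 also hold when the players alternate as in cops and robbers, with the evader moving first in each round. The only change in (2) is that she does not step onto the pursuer's current vertex. To account for this, add one idle hub, leave the current hub out of $U$ and out of $N[e^\circ]$, and omit it from the sum in (8). Then $U$ still contains $n/2$ hubs, and the constructed strategy never waits at a hub. The link equalities are unaffected because $I$ and $I'$ are disjoint. The escapes in Lemma 4 use only safe moves and remain valid.

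## Conclusions

We have shown that one blind pursuer on an undirected graph faces the full difficulty of one-sided POSGs. For threshold questions, chance, observations and rewards can all be removed at polynomial cost. No algorithm for PEGs can always decide an exact threshold or always return an optimal strategy, so an error tolerance such as the one in HSVI is necessary even in this domain. Unless P = PSPACE, no algorithm runs in time polynomial in the size of the graph and the number of digits requested.

Our hardness of approximation concerns exponentially small errors. For fixed $\gamma<1$ this restriction is natural, because truncating the game gives a linear program of size $|V|^{O(\log(1/\epsilon))}$. We leave open the complexity of coarse approximation when $\gamma$ is close to $1$. Our graphs are dense and contain refuges, so grids and the expected capture time on graphs without refuges also remain open.
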